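# Rational closure in SHOIQ and SROIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano, Gliozzi, Olivetti and Pozzato characterized rational closure in SHIQ by minimal canonical models, and left open the extension to SHOIQ. Bonatti later showed that their kind of closure does not extend to such logics, and proposed a replacement that may fail to exist or to be unique. We instead apply Lehmann and Magidor's construction to all the monotonic consequences of a knowledge base. In every first-order description logic with Boolean connectives, this gives each finite knowledge base exactly one closure, which we characterize by minimal canonical *families* of models. On satisfiable SHIQ knowledge bases without typicality assertions, it has the same defeasible inclusions as the original closure. Membership is ExpTime-complete for SHOI and for SHOQ with unary numbers. For SHOIQ and SROIQ it is complete for polynomial time with parallel queries to NExpTime and to N2ExpTime, respectively.

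## 1 Introduction

Ontologies often have to describe what is usual in a class while leaving room for exceptions. Italian citizens usually live in Italy, for instance, but Italian ambassadors usually do not. Description logics (DLs) have been given this ability by means of default logic [1], circumscription [3] and rational closure [5, 10]. Even this small example names an individual, Italy, inside a concept. It thus calls for *nominals*, which are present in SHOIQ and SROIQ, the logics behind OWL.

Our starting point is the main theorem of Giordano, Gliozzi, Olivetti and Pozzato [10]. It identifies the rational closure of a SHIQ TBox with the inclusions true in all minimal canonical models, and comes with an ExpTime upper bound. Its proof takes disjoint unions of models, which nominals forbid. The authors observe that a SHOIQ knowledge base may have no canonical model, and ask for a refined semantics.

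Bonatti [2] proved that rational closure cannot be extended to logics without the disjoint model union property. His *stable* rational closure does not need that property, but a knowledge base may have no stable closure, or several.

In this work we obtain existence, uniqueness and a semantic characterization together, with no assumption on disjoint unions. We make two changes to [10]. The construction of Lehmann and Magidor [18] is run on the infinite set of monotonic consequences of the knowledge base, rather than on its axioms. Also, one canonical model is replaced by a ranked family of models. Example 1 and Proposition 4 explain why the original construction and the original kind of semantics cannot be kept.

For finite knowledge bases in any first-order DL with Boolean connectives, we prove that:

- the closure is rational and contains all monotonic consequences; its ranking is the least one that accepts them, and its finite ranks are bounded by the number of typicality axioms (Theorem 1);
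- an inclusion is in the closure if and only if it holds in all minimal canonical families, and such families always exist (Theorem 3).

For satisfiable SHIQ knowledge bases without typicality assertions we recover the ranks of [10] (Theorem 2).

Since the construction starts from an infinite set, its decidability is not evident. We determine its exact complexity for SHOQ, SHOI, SHOIQ and SROIQ (Theorem 4). Knowledge bases may contain an ABox, but our queries are inclusions: we do not treat the separate ABox closure of [10].

## 2 First-order description logics with typicality

By a *first-order DL* we mean a logic $\mathcal L$ with countably many concepts, including $\top$ and closed under $\neg$ and $\sqcap$. Each concept must be expressible by a first-order formula in one free variable, and each axiom by a first-order sentence. All the usual logics from ALC to SROIQ [15] qualify. We do not assume unique names.

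Typicality is added as in [10]. A knowledge base $K$ consists of a finite set $K_F$ of $\mathcal L$-axioms and of $n$ *typicality axioms*. The $j$-th of these is either a defeasible inclusion $\mathbf T(A_j)\sqsubseteq B_j$ or an assertion $\mathbf T(A_j)(a_j)$. The word "concept" always means an $\mathcal L$-concept, without $\mathbf T$.

**Definition 1 (Models).** A *model* $M=(I,k)$ is a classical interpretation $I$ with a function $k$ from its domain to the ordinals. We write $y<x$ for $k(y)<k(x)$. We write $k_M(C)$ for the least rank of an instance of $C$, or $\infty$ if there is none. The instances of $\mathbf T(C)$ are the instances of $C$ of rank $k_M(C)$. Satisfaction and the monotonic entailment $K\models\alpha$ are defined as usual.

The *type* $tp(I,x)$, also written $tp(M,x)$, is the set of all concepts of which $x$ is an instance. A *pointed model* of $K$ is a pair $(M,x)$ where $M\models K$ and $x$ is an element of $M$.

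The position of an element in a model can always be justified by at most $n$ other elements. We record them as follows.

**Definition 2 (Support).** Let $I\models K_F$. A *support* in $I$ consists of elements $x_0,\dots,x_n$ and numbers $h_0,\dots,h_n\in\{0,\dots,n\}$. For every $j\ge1$ such that $A_j^I\neq\emptyset$ or axiom $j$ is an assertion, we require:

- (S1) $x_j\in A_j^I$, and $h_j\le h_p$ whenever $x_p\in A_j^I$;
- (S2) if axiom $j$ is an inclusion, then $x_p\in B_j^I$ whenever $x_p\in A_j^I$ and $h_p=h_j$;
- (S3) if axiom $j$ is an assertion, then $x_j=a_j^I$.

The *lower elements* of the support are the $x_p$ with $h_p<h_0$.

**Proposition 1.**

(a) *Every pointed model $(M,x)$ of $K$ has a support with $x_0=x$ whose lower elements are all $<x$.*

(b) *Given a support in $I\models K_F$, there is a model $(I,k)$ of $K$ with all ranks at most $n+1$, in which $k(x_0)\le n$ and every $y<x_0$ is a lower element.*

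*Proof.* (a) For an assertion take $x_j=a_j^I$. For an inclusion take a typical instance of $A_j$, or $x$ if $A_j$ is empty. Let $h_p$ be the number of distinct values among $k(x_0),\dots,k(x_n)$ that are smaller than $k(x_p)$. Then $h_p<h_q$ iff $x_p<x_q$, and (S1)–(S3) follow from $M\models K$.

(b) Let $k(u)=\min\{h_p\mid x_p=u\}$, and $k(u)=n+1$ if $u$ is not in the support. If $A_j$ is nonempty, (S1) shows that its rank is $h_j$ and that $x_j$ is a typical instance. With (S3), this settles the assertions. Every typical instance of $A_j$ is some $x_p$ with $h_p=h_j$, so (S2) settles the inclusions. Finally, $k(y)<k(x_0)\le h_0$ makes $y$ a lower element. ∎

## 3 Rational Closure beyond SHIQ

We first recall the construction of [10]. Let $\mathcal D_0$ be the set of defeasible inclusions of $K$. A concept $C$ is exceptional for $\mathcal D_i$ if $\mathcal D_i$ and the strict TBox entail $\mathbf T(\top)\sqsubseteq\neg C$. The set $\mathcal D_{i+1}$ keeps the members of $\mathcal D_i$ whose antecedent is exceptional for $\mathcal D_i$.

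Let $r(C)$ be the least $i$ such that $C$ is not exceptional for $\mathcal D_i$, or $\infty$. Thus $\mathcal D_i$ consists of the members of $\mathcal D_0$ whose antecedent $A$ has $r(A)\ge i$. The closure of [10] contains $\mathbf T(C)\sqsubseteq D$ when $r(C)<r(C\sqcap\neg D)$ or $r(C)=\infty$.

Bonatti [2] showed that this approach breaks down without disjoint unions. The following example illustrates the difficulty.

**Example 1.** Write $C\prec D$ for $\mathbf T(C\sqcup D)\sqsubseteq\neg D$. This holds in $M$ iff $D$ is empty or $k_M(C)<k_M(D)$. Let $K_1$ consist of

$$(\{o\}\sqcap F)\sqcup Q\prec P,\qquad (\{o\}\sqcap\neg F)\sqcup P\prec Q,\qquad P\prec Y,\qquad Q\prec Y.$$

Take a model in which $P$ and $Q$ are nonempty. If $F(o)$ holds, then $k_M(\{o\})<k_M(P)<k_M(Q)$. Otherwise $k_M(\{o\})<k_M(Q)<k_M(P)$. Hence

$$K_1\models\mathbf T(P\sqcup Q)\sqsubseteq\neg(P\sqcap Q).$$

The concepts $P$, $Q$ and $Y$ are exceptional for $\mathcal D_0$. One-element models show that $\mathcal D_1=\{P\prec Y,\ Q\prec Y\}$ and that $r(P\sqcup Q)=r(P\sqcap Q)=1$. So the closure of [10] misses an inclusion that holds in *every* model of $K_1$, and no selection of models can characterize it.

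We therefore put all such consequences in from the start. Say that a type *respects* a set $E$ of defeasible inclusions if it contains $\neg A\sqcup B$ for every $\mathbf T(A)\sqsubseteq B$ in $E$.

**Definition 3 (Rank of a concept).** Let
$$E_0=\{\mathbf T(A)\sqsubseteq B\mid K\models\mathbf T(A)\sqsubseteq B\}.$$
Let $X_i$ be the set of all types, in arbitrary interpretations, that respect $E_i$, and let $X_{-1}=\emptyset$. A concept is *exceptional* for $E_i$ if it belongs to no type in $X_i$. The set $E_{i+1}$ keeps the members of $E_i$ whose antecedent is exceptional for $E_i$. Finally, $\mathit{rank}(C)$ is the least $i$ such that $C$ is not exceptional for $E_i$, or $\infty$.

**Definition 4 (Rational closure).**
$$\overline K=\{\mathbf T(C)\sqsubseteq D\mid \mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)\text{ or }\mathit{rank}(C)=\infty\}\ \cup\ \{C\sqsubseteq D\mid K\models C\sqsubseteq D\}.$$

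This is the construction of [18, Section 2.6] for the conditional base $E_0$, with types as worlds. In propositional logic it makes no difference whether one starts from the axioms or from their consequences [18, Lemma 6]. With nominals it does.

The sets $E_i$ decrease and the sets $X_i$ increase. Consequently

$$E_i=\{\mathbf T(A)\sqsubseteq B\in E_0\mid A\text{ belongs to no type in }X_{i-1}\}.\tag{1}$$

## 4 Infinitely Many Inclusions with finite ranks

The next proposition describes $X_i$ in terms of models. All the later results rest on it.

**Proposition 2.** *For $i\ge0$, a type $t$ is in $X_i$ if and only if there is a pointed model $(M,x)$ of $K$ with $tp(M,x)=t$ and $tp(M,y)\in X_{i-1}$ for all $y<x$.*

*Proof.* (If) Let $\mathbf T(A)\sqsubseteq B\in E_i$ and $A\in t$. By (1), no $y<x$ is an instance of $A$. So $x$ is a typical $A$, and $B\in t$.

(Only if) As the $X_i$ increase, we may assume $t\notin X_{i-1}$. Let $\Gamma=\{\neg A\sqcup B\mid \mathbf T(A)\sqsubseteq B\in E_{i-1}\}$, or $\Gamma=\{\bot\}$ if $i=0$. Then $X_{i-1}$ is the set of types that include $\Gamma$, so some $G_0\in\Gamma$ is not in $t$.

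Take any $C\in t$ and any finite conjunction $G$ of members of $\Gamma$ that has $G_0$ as a conjunct. The concept $\neg G$ is in $t$, but in no type of $X_{i-1}$. If $K$ entailed $\mathbf T(\neg G)\sqsubseteq\neg C$, this inclusion would be in $E_i$ by (1), and $t$ would not respect it. Hence some pointed model of $K$ has $x$ in $C$ and all $y<x$ in $G$. By Proposition 1(a) and (b), we can choose it with all ranks at most $n+1$.

Now consider the first-order theory, with a new relation $<$ and a new constant $c$, which says that:

- $<$ is a modular strict order without chains of $n+3$ elements;
- $K$ holds, reading $\mathbf T(A)(u)$ as $A(u)\wedge\forall y\,(y<u\to\neg A(y))$;
- $C(c)$ holds for every $C\in t$;
- $\forall y\,(y<c\to G(y))$ holds for every $G\in\Gamma$.

We have shown that each finite subset is satisfiable, so the theory has a model by compactness. Its order is modular and has bounded chains, and so comes from a rank function. This is the required pointed model. ∎

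A *ranking* is a map $\kappa$ from concepts to ordinals or $\infty$ such that $\kappa(C)\ge\min_l\kappa(C_l)$ whenever $C\sqsubseteq C_1\sqcup\dots\sqcup C_m$ is valid. Here $m\ge0$ and $\min\emptyset=\infty$. The ranking *accepts* $\mathbf T(C)\sqsubseteq D$ if $\kappa(C)<\kappa(C\sqcap\neg D)$ or $\kappa(C)=\infty$. As is well known, the inclusions accepted by a ranking form a rational consequence relation [18, 20]. Definition 3 makes $\mathit{rank}$ a ranking.

**Proposition 3.** *Every element of a model of $K$ has its type in $X_n$, and every type in some $X_i$ occurs in a model of $K$. Moreover, $\mathit{rank}(C)\le k_M(C)$ for every model $M$ of $K$.*

*Proof.* By Proposition 2 and induction, an element of finite rank $i$ has its type in $X_i$. By Proposition 1, any element of a model can be given a rank at most $n$ without changing its type. These two facts give the first and the last claim. The second is part of Proposition 2. ∎

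**Theorem 1.** *Let $K$ be a knowledge base with $n$ typicality axioms in a first-order DL.*

1. *If $C$ has an instance in some model of $K$, then $\mathit{rank}(C)\le n$. Otherwise $\mathit{rank}(C)=\infty$.*
2. *$\overline K$ is rational and contains every inclusion entailed by $K$.*
3. *Every ranking $\kappa$ that accepts all of $E_0$ satisfies $\mathit{rank}(C)\le\kappa(C)$ for all $C$.*

*Proof.* Item 1 follows from Proposition 3.

For item 2, let $\mathbf T(A)\sqsubseteq B\in E_0$ with $\mathit{rank}(A)=i<\infty$. By (1) the inclusion is in $E_i$, so $\mathit{rank}(A\sqcap\neg B)>i$. The remaining cases hold by definition, and $\overline K$ is rational because $\mathit{rank}$ is a ranking.

For item 3, suppose first that $\mathit{rank}(C)=\infty$. Then $\mathbf T(C)\sqsubseteq\bot\in E_0$ by item 1, which forces $\kappa(C)=\infty$. It remains to show, by induction on $i$, that $\mathit{rank}(C)\ge i$ implies $\kappa(C)\ge i$. This is trivial for $i=0$.

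Let $\mathit{rank}(C)\ge i+1$. By compactness, $C\sqsubseteq\bigsqcup_l(A_l\sqcap\neg B_l)$ is valid for finitely many inclusions $\mathbf T(A_l)\sqsubseteq B_l$ of $E_i$. By (1) and the induction hypothesis, $\kappa(A_l)\ge i$. Acceptance gives $\kappa(A_l\sqcap\neg B_l)\ge i+1$, and so $\kappa(C)\ge i+1$. ∎

**Example 2.** Consider $K_1$ in SHOIQ. On the domain $\{e,p,q,y\}$, let all individual names denote $e$, and let $P,Q,Y$ denote $\{p\},\{q\},\{y\}$. All roles and all other concept names except $F$ are empty. We get one model with $F=\{e\}$ and $e<p<q<y$, and another with $F=\emptyset$ and $e<q<p<y$.

Each of $p$ and $q$ has the same type in both models. The first model puts the type of $p$ in $X_1$, and the second does so for $q$. Then the type of $y$ is in $X_2$. With Theorem 1 this gives $\mathit{rank}(Y)=2$, although $k_M(Y)\ge3$ in every model. Computing a rank may thus require combining several incompatible models.

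In SHIQ, nothing changes.

**Theorem 2.** *Let $\mathcal L$ be SHIQ, and let $K$ be satisfiable and without typicality assertions. Then $\mathit{rank}=r$. Hence $\overline K$ and the closure of [10] have the same defeasible inclusions.*

*Proof.* We show by induction on $i$ that $\mathit{rank}(C)\le i$ implies $r(C)\le i$. Let $C\in t\in X_i$. An antecedent $A$ in $\mathcal D_i$ has $r(A)\ge i$, hence $\mathit{rank}(A)\ge i$ by induction. So $\mathcal D_i\subseteq E_i$, and $t$ respects $\mathcal D_i$. Take a pointed model $(M,x)$ of type $t$ and move $x$ below all other elements. The result satisfies the strict TBox and $\mathcal D_i$, and has $x$ in both $\mathbf T(\top)$ and $C$. Thus $r(C)\le i$.

For the converse, we build models $M_i$ of $K$ with $k_{M_i}(C)\le r(C)$ whenever $r(C)\le i$. Proposition 3 then gives $\mathit{rank}\le r$.

Let $M_{-1}$ be any model of $K$. For each $C$ with $r(C)=i$, take a model of the strict TBox and $\mathcal D_i$ with an instance of $C$ of rank 0, and replace each rank $k$ in it by $i+k$. Let $M_i$ be the disjoint union of these models and $M_{i-1}$, with individuals interpreted in $M_{i-1}$.

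The union satisfies $K_F$, since SHIQ concepts and TBoxes are preserved by disjoint unions. It satisfies $\mathcal D_i$, since every summand does. The antecedent of any other defeasible inclusion has an instance of rank less than $i$ in $M_{i-1}$. All its typical instances therefore lie in $M_{i-1}$, where the inclusion holds. ∎

## 5 A Minimal Model Semantics for Rational Closure with nominals

One might hope to weaken the notion of canonical model, and still define the closure as what holds in all the selected models. Any such selection must be arbitrary.

**Proposition 4.** *Let $K_2=\{\top\sqsubseteq\{a\}\sqcup\{b\},\ (\neg\{a\})(b),\ \mathbf T(\top)\sqsubseteq\{a\}\}$. Suppose that the defeasible inclusions true throughout a class of models of $K_2$ obey rational monotonicity. Then, for every concept name $F$, all models in the class agree on $F(a)$.*

*Proof.* Every model has exactly two elements, with $a<b$. Let $C=F\sqcup\{b\}$. If $F(a)$ holds in some member of the class, then $\mathbf T(\top)\sqsubseteq\neg C$ fails there. Rational monotonicity then makes $\mathbf T(C)\sqsubseteq\{a\}$ true in all members. But in a member where $F(a)$ fails, the only instance of $C$ is $b$. ∎

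Such a class has to decide $F(a)$ although $K_2$ does not mention $F$. To avoid this, we let the instances of a concept come from different models.

**Definition 5 (Ranked family).** A *ranked family* $\mathcal F=(W,k)$ for $K$ is a set $W$ of pointed models of $K$ with a function $k$ from $W$ to the ordinals, subject to one condition:

> if $(M,x)\in W$ and $y<x$ in $M$, then some $w\in W$ has $tp(w)=tp(M,y)$ and $k(w)<k(M,x)$.

The instances of $C$ in $\mathcal F$ are the $w\in W$ with $C\in tp(w)$. Their least rank is $k_{\mathcal F}(C)$, which is $\infty$ if there are none. The instances of $\mathbf T(C)$ are the instances of $C$ of that rank. An inclusion *holds* in $\mathcal F$ if every instance of its left side is an instance of its right side.

An ordinary model $M$ is the special case in which $W$ consists of all the pairs $(M,x)$.

**Definition 6 (Minimal canonical family).** A ranked family is *canonical* if every type that occurs in a model of $K$ is the type of one of its members. A canonical family $\mathcal F$ is *minimal* if no canonical $\mathcal F'$ has $k_{\mathcal F'}(C)\le k_{\mathcal F}(C)$ for all $C$, with strict inequality for some $C$.

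**Proposition 5.** *Every ranked family for $K$ has $k_{\mathcal F}\ge\mathit{rank}$, and some canonical family has $k_{\mathcal F}=\mathit{rank}$.*

*Proof.* The map $k_{\mathcal F}$ is a ranking, and it accepts exactly the defeasible inclusions that hold in $\mathcal F$. Let $(M,x)$ be an instance of $\mathbf T(A)$ in $\mathcal F$. No $y<x$ is an instance of $A$, since Definition 5 would then give an instance of $A$ in $\mathcal F$ of smaller rank. So $x$ is a typical $A$ in $M$. It follows that $k_{\mathcal F}$ accepts $E_0$, and item 3 of Theorem 1 applies.

For the second claim, take for each $t\in X_n$ the least $i$ with $t\in X_i$. Choose a pointed model $w_t$ as in Proposition 2, and set $k(w_t)=i$. The types below its point are in $X_{i-1}$, so the $w_t$ form a ranked family. It is canonical by Proposition 3, and $k_{\mathcal F}=\mathit{rank}$ by Definition 3. ∎

We can now state the correspondence.

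**Theorem 3.** *Every knowledge base $K$ in a first-order DL has a minimal canonical family. A strict or defeasible inclusion belongs to $\overline K$ if and only if it holds in all minimal canonical families for $K$.*

*Proof.* By Proposition 5, the minimal canonical families are exactly the canonical families with $k_{\mathcal F}=\mathit{rank}$, and there is one. In each of them, $\mathbf T(C)\sqsubseteq D$ holds iff $\mathit{rank}$ accepts it. A strict inclusion holds in a canonical family iff it holds in all models of $K$, because the same types occur in both. ∎

The closure need not hold in any single model. For instance, $\overline{K_2}$ contains both $\mathbf T(F\sqcup\{b\})\sqsubseteq\{a\}$ and $\mathbf T(\neg F\sqcup\{b\})\sqsubseteq\{a\}$. By the argument of Proposition 4, so does every rational extension of $K_2$ that contains neither $\mathbf T(\top)\sqsubseteq F$ nor $\mathbf T(\top)\sqsubseteq\neg F$.

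## 6 Complexity of Rational Closure with nominals

Let $\mathrm P^{\mathcal C}_{\parallel}$ be the class of problems solvable in polynomial time with one round of parallel queries to an oracle in $\mathcal C$. By Theorem 1, whether $\mathbf T(C)\sqsubseteq D\in\overline K$ is determined by the $2(n+1)$ questions "$\mathit{rank}(C)\le i$?" and "$\mathit{rank}(C\sqcap\neg D)\le i$?" for $i\le n$.

We therefore fix $K$, $C$ and $i\le n$. Until Theorem 4, $\mathcal L$ is SHOQ, SHOI or SHOIQ. In view of Example 2, we need one structure that holds many overlapping models.

We use nominals to turn the assertions of $K_F$ into inclusions. We write concepts with names, nominals, $\top$, $\neg$, $\sqcap$ and $(\ge e\,R.D)$ for $e\ge1$. The case $e=1$ is $\exists R.D$, and $R$ is simple when $e>1$. *Roles* now means the role names of $K$ and $C$, together with their inverses if $\mathcal L$ has inverses. We write $\sqsubseteq^*$ for the reflexive and transitive role hierarchy.

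Let $\mathcal S$ contain the subconcepts of $K$ and $C$, the nominals $\{a_j\}$ of the typicality assertions, and at least one nominal. Whenever $\exists R.D\in\mathcal S$ and $R'\sqsubseteq^*R$ is transitive, we also put $\exists R'.D$ in $\mathcal S$. This set has polynomial size.

**Definition 7 (Tableau, window).** A *tableau* $\mathcal G$ is a set of nodes with a binary relation for each role name and a label $\ell(u)\subseteq\mathcal S$ for each node, such that:

- (G1) the labels obey $\top$, $\neg$, $\sqcap$ and the concept inclusions of $K_F$, and the relations obey its role inclusions;
- (G2) a concept $(\ge e\,R.D)\in\mathcal S$ is in $\ell(u)$ iff at least $e$ of the $R$-successors of $u$ have $D$ in their label;
- (G3) if $\exists R.D\in\mathcal S$, $R'\sqsubseteq^*R$ is transitive, and an $R'$-successor of $u$ has $\exists R'.D$ in its label, then $\exists R.D\in\ell(u)$.

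A nominal may label any number of nodes. A *window* is a set of nodes, closed under successors along all roles, in which each nominal of $\mathcal S$ labels exactly one node.

Every model of $K_F$ is a tableau, with $\ell(u)=tp(I,u)\cap\mathcal S$.

Conversely, we turn a tableau into a structure in the usual way [16]. Add to each role the transitive closures of its transitive subroles. Interpret the concept names and nominals of $\mathcal S$ by the labels, so that nominals are treated as concept names. Let all other concept and role names be empty, and let all other nominals copy one fixed nominal of $\mathcal S$.

By induction on $D\in\mathcal S$, a node $u$ satisfies $D$ in this structure iff $D\in\ell(u)$. Indeed, simple roles gain no edges. A new $R$-edge from $u$ to $v$ comes from a path along a transitive $R'\sqsubseteq^*R$. If $\exists R.D\in\mathcal S$ and $D\in\ell(v)$, then (G2) and (G3), applied backwards along the path, give $\exists R.D\in\ell(u)$.

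The restriction of this structure to a window is thus a genuine model of $K_F$. Since windows are closed under successors, *a node has the same type in all windows that contain it*.

We shall also use the following immediate consequence of Definition 2.

> (∗) Let $I$ and $I'$ be models of $K_F$ such that every $A_j$ empty in $I$ is empty in $I'$. If the elements of a support in $I$ are replaced by elements of $I'$ with the same labels, the result is a support in $I'$.

**Definition 8 (Certificate).** A *certificate* is a tableau with sets of nodes $Z_0,\dots,Z_i$, and $Z_{-1}=\emptyset$, such that:

- $C$ labels some node of $Z_i$;
- every $u\in Z_l$ is the element $x_0$ of a support, in some window, whose lower elements lie in $Z_{l-1}$.

**Proposition 6.** *If there is a certificate, then $\mathit{rank}(C)\le i$.*

*Proof.* We show by induction on $l$ that each $u\in Z_l$ has its type in $X_l$. Proposition 1(b) makes the window of $u$ a model of $K$ in which every $y<u$ lies in $Z_{l-1}$. The type of $y$ does not depend on the window, so it is in $X_{l-1}$. Now apply Proposition 2. ∎

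**Proposition 7.** *In SHOIQ, deciding whether $\mathit{rank}(C)\le i$ is in NExpTime.*

*Proof.* We first show that $\mathit{rank}(C)\le i$ gives a certificate with exponentially many connected components, in which each window uses at most $q=n+1+|\mathcal S|$ of them.

The *profile* of a connected component of a model is the set of labels that occur in it. The type of $x$ determines the profile of its component. Indeed, a label occurs there iff the type contains $\exists R_1\dots\exists R_m.L$ for some $m\ge0$ and roles $R_1,\dots,R_m$, where $L$ is the conjunction describing that label.

For each profile $\pi$ that occurs in a model of $K$, fix one component $\mathcal G_\pi$ of such a model with that profile. The disjoint union of the $\mathcal G_\pi$ is a tableau. For each $t\in X_n$, fix a node $g(t)$ with label $t\cap\mathcal S$ in the component whose profile $t$ determines.

Let $\Theta_i=\{t\}$, where $C\in t\in X_i$. We define sets $\Theta_l\subseteq X_l$ downwards. For each $s\in\Theta_l$, take a pointed model $(M,x)$ from Proposition 2 and a support from Proposition 1(a). Put the types of its lower elements, at most $n$ in number, into $\Theta_{l-1}$.

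For this $s$, consider the components of $M$ that contain some $x_p$ or a nominal of $\mathcal S$. Let $V$ be the union of the $\mathcal G_\pi$ for their profiles $\pi$. Each nominal occurs in exactly one of these profiles, and exactly once in the corresponding $\mathcal G_\pi$. So $V$ is a window. All its labels occur in $M$, so by (∗) the nodes $g(tp(M,x_p))$ form a support in $V$.

The sets $Z_l=g(\Theta_l)$ thus give a certificate. We discard the components outside the chosen windows. At most $q(n+1)^{n+1}$ remain, so they can be given distinct binary addresses of polynomial length.

Next we describe such certificates by a sentence of polynomial size in two-variable logic with counting. Unary predicates record the label and the address of a node, and its membership in each $Z_l$. For each $l\le i$, further unary predicates let a node $u$ store:

- $q$ addresses;
- labels $\tau_0,\dots,\tau_n$ and numbers $h_0,\dots,h_n\le n$;
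- a set $J\subseteq\{1,\dots,n\}$.

A quantifier-free formula $\mathit{In}_l(u,v)$ says that the address of $v$ is one of those stored at $u$ for level $l$.

The sentence states (G1)–(G3), that edges preserve addresses, and that $C$ labels a node of $Z_i$. For each $l$ and all $u\in Z_l$, it also states:

1. $\mathit{In}_l(u,u)$ holds and $\tau_0=\ell(u)$.
2. $J$ contains the indices of all typicality assertions, and the stored labels and numbers satisfy (S1)–(S3) for all $j\in J$.
3. For each nominal of $\mathcal S$, exactly one $v$ with $\mathit{In}_l(u,v)$ is labelled by it.
4. For each $p\ge1$, some $v$ with $\mathit{In}_l(u,v)$ has label $\tau_p$ and, if $h_p<h_0$, lies in $Z_{l-1}$.
5. For $j\notin J$, no $v$ with $\mathit{In}_l(u,v)$ is labelled by $A_j$.

The certificate built above gives a model of this sentence. Conversely, every model of the sentence is a certificate, with windows $\{v\mid \mathit{In}_l(u,v)\}$. By Proposition 6, the sentence is satisfiable iff $\mathit{rank}(C)\le i$. Satisfiability in two-variable logic with counting is in NExpTime, even with binary numbers [21]. ∎

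When inverses or counting are absent, models can be glued along their nominals. This allows us to replace profiles by objects of polynomial size.

**Proposition 8.** *In SHOI, and in SHOQ with unary numbers, deciding whether $\mathit{rank}(C)\le i$ is in ExpTime.*

*Proof.* Call *marks* the nominals of $\mathcal S$ and the concepts $A_j$. For each mark $\mu$ take a new concept name $\mu^*$. A *marked model* is a model $I$ of $K_F$ that satisfies

$$\mu\sqsubseteq\mu^*,\qquad\exists R.\mu^*\sqsubseteq\mu^*\quad\text{for all marks }\mu\text{ and roles }R,\tag{2}$$

and in which $\mu^*$ is empty whenever $\mu$ is.

Let $m(u)$ be the set of marks $\mu$ such that $u$ is in $\mu^*$. By (2), $m(v)\subseteq m(u)$ for every successor $v$ of $u$. Put $\lambda(u)=(\ell(u),m(u))$, and let $\nu_I$ map each nominal $\{o\}\in\mathcal S$ to $\lambda(o^I)$.

For a possibly partial map $\nu$ of this kind and a set $m$ of marks, let $\nu|m$ be its restriction to the nominals whose set of marks is included in $m$. The *summary* of $u$ is

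$$s(u)=(\lambda(u),\ \nu_I|m(u)).$$

Let $\Sigma_{-1}=\emptyset$. Let $\Sigma_l$ consist of the summaries $s(x_0)$ of all supports, in marked models, whose lower elements have their summaries in $\Sigma_{l-1}$. We claim that $\mathit{rank}(C)\le i$ iff $C$ occurs in the label of a summary in $\Sigma_i$.

(Only if) Mark each model exactly: $\mu^*$ holds where an instance of $\mu$ is reachable in zero or more steps. Then $m(o^I)\subseteq m(u)$ iff $o^I$ is reachable from $u$.

The type of $u$ now determines $s(u)$. The concepts $\exists R_1\dots\exists R_e.\mu$ determine $m(u)$. The concepts $\exists R_1\dots\exists R_e.(\{o\}\sqcap D)$ determine which nominals are reachable and what their types are, and hence their labels and marks. By Propositions 2 and 1(a) and induction on $l$, every type in $X_l$ has its summary in $\Sigma_l$.

(If) For each $l\le i$ and $\sigma\in\Sigma_l$, choose a marked model and a support witnessing $\sigma\in\Sigma_l$. In the disjoint union of these models, merge the elements that are labelled by a nominal and have equal summaries. In SHOI keep all edges. In SHOQ let just one member of each merged class keep its outgoing edges. Each node inherits a label and a summary, and no two elements of one model are merged.

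The result is a tableau. Conditions (G1) and (G3) are inherited. For (G2) in SHOQ, the successors of a node are a one-to-one copy of those of an element with the same label. In SHOI only $e=1$ occurs; witnesses are kept, and every edge comes from an edge between elements with the same labels.

Let $Z_l$ be the set of nodes whose summary is in $\Sigma_l$. Take $u\in Z_l$, and let $I$ be the model chosen for $l$ and $s(u)$. Let $V$ consist of the nodes $v$ such that

$$s(v)=(\lambda(v),\ \nu_I|m(v))\quad\text{and every mark in }m(v)\text{ is nonempty in }I.$$

This set contains the image of $I$. It also contains $u$, which has the same summary as $x_0$. We check that $V$ is a window.

- Let $v\in V$ have a successor $v'$, by an edge that comes from a model $I'$. Then $m(v')\subseteq m(v)$, and
$$\nu_{I'}|m(v')=(\nu_{I'}|m(v))|m(v')=(\nu_I|m(v))|m(v')=\nu_I|m(v').$$
So $v'\in V$.
- Let $v\in V$ be labelled by $\{o\}$. It comes from an element $o^{I'}$, so the map in its summary sends $\{o\}$ to $\lambda(v)$. Since $v\in V$, this gives $\lambda(v)=\lambda(o^I)$, and then $s(v)=s(o^I)$. So $v$ is the image of $o^I$.

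An $A_j$ that is empty in $I$ labels no node of $V$. By (∗), the image of the chosen support, with $u$ in place of $x_0$, is a support in $V$. Its lower elements lie in $Z_{l-1}$. We have a certificate, and Proposition 6 proves the claim.

It remains to compute the $\Sigma_l$. Enumerate all choices of $\nu_I$, of $\lambda(x_0),\dots,\lambda(x_n)$, of $h_0,\dots,h_n$, and of a set $J$ containing the indices of the typicality assertions, such that (S1)–(S3) hold for $j\in J$. There are exponentially many choices.

A choice is realized by a marked model, with $J$ indexing the nonempty $A_j$, iff the following classical knowledge base is satisfiable. It consists of $K_F$, the inclusions (2), the inclusions $A_j^*\sqsubseteq\bot$ for $j\notin J$, and assertions giving the chosen values of $\lambda$ to the nominals and to $n+1$ new individuals.

This knowledge base has polynomial size, and satisfiability is in ExpTime for both logics [14, 19]. Each choice determines all the $s(x_p)$, so $\Sigma_0,\dots,\Sigma_i$ can be read off from the realized choices. ∎

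**Theorem 4 (Complexity of rational closure).** *Given $K$, $C$ and $D$, deciding whether $\mathbf T(C)\sqsubseteq D\in\overline K$ is*

1. *ExpTime-complete for SHOI, and for SHOQ with unary numbers;*
2. *$\mathrm P_\parallel^{\mathrm{NExpTime}}$-complete for SHOIQ;*
3. *$\mathrm P_\parallel^{\mathrm{N2ExpTime}}$-complete for SROIQ, which includes the universal role.*

*Proof.* The upper bounds follow from Propositions 8 and 7, and from Proposition 9 in Appendix A. By Theorem 1, $\mathbf T(C)\sqsubseteq\bot\in\overline K$ iff $C$ is unsatisfiable with respect to $K$. This is ExpTime-hard already for classical ALC TBoxes. The other two lower bounds are proved in Appendix B. ∎

## 7 Related Works

The closest works are [10], its journal version [9], and Bonatti's paper [2]. A recent study of rational closure in DL-Lite [7] still refers to [2] for logics without the disjoint model union property. Our results do not conflict with Bonatti's negative theorem, since we change both the input of the construction and the semantic structures. We do not claim that $\overline K$ agrees with a stable closure when one exists.

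Definition 3 applies the construction of Lehmann and Magidor [18]. That every satisfiable concept receives some *ordinal* rank already follows from their Lemma 7, because the models of $K$, placed side by side, form a well-founded preferential model. Their results do not give a finite bound or an algorithm for an infinite base such as $E_0$.

Several of our tools have known ancestors. Item 3 of Theorem 1 adapts the minimality argument for Pearl's System Z [20]. Supports are related to the small countermodels of [18, Lemma 8] and to the small-rank results of [10, 11]. The proof of Theorem 2 uses the disjoint-union technique of [10]. Britz et al. [4] characterize rational closure in ALC by a ranked union of models. Ranked families are in the same spirit, but they need not form an interpretation, and they allow an element to be replaced by one of the same type from another model.

Giordano and Theseider Dupré [11, 12] study the failure of canonical models in SROEL. Their $\mathbf T$-minimal models minimize the ranks of concepts, as Definition 6 does, but need not exist. Casini, Straccia and Meyer [8] treat a nominal-safe fragment of $\mathcal{ELO}_\bot$. Casini and Straccia [5, 6] obtain rational consequence relations from procedures that rank the finitely many given inclusions, whereas we rank all their consequences.

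## 8 Conclusions

We have extended the correspondence between rational closure and minimal canonical semantics from SHIQ to all first-order DLs with Boolean connectives, by ranking monotonic consequences and by using families of models. The closure always exists and is unique. Its complexity is that of classical reasoning in SHOI and in SHOQ with unary numbers. In SHOIQ and SROIQ it is that of one round of parallel classical tests.

The price is that the closure may have no single model, which Proposition 4 shows to be unavoidable without arbitrary choices. The ranks also depend on what the language can express: the concept $Y$ of Example 2 has rank 2 in SHOIQ and, by Proposition 9, rank 3 in SROIQ. Minimizing the ranks of all named individuals jointly, as the ABox closure of [10] does, is left for future work.

## A APPENDIX: Encoding ranks in SROIQ

With the universal role $U$, the type of an element describes the whole model. The phenomenon of Example 2 then disappears.

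**Proposition 9.** *In SROIQ, $\mathit{rank}(C)=\min\{k_M(C)\mid M\models K\}$. For $i\le n$, the question whether $\mathit{rank}(C)\le i$ reduces in polynomial time to SROIQ satisfiability, and so is in N2ExpTime.*

*Proof.* Call $k$ *good* for $I$ if $(I,k)\models K$. If $I$ has a good function, let $z_I$ be the pointwise minimum of all its good functions, as in [10]. Proposition 1 gives $z_I\le n$.

The function $z_I$ is good. Suppose that $u$ is $z_I$-minimal in $A_j$, and take a good $k$ with $k(u)=z_I(u)$. Then $u$ is $k$-minimal in $A_j$, so the inclusions hold. For an assertion, the inequalities $k(a_j^I)\le k(v)$ for $v\in A_j^I$ pass to the minimum.

Next, $z_I(x)$ depends only on the type of $x$. Let the *colour* of an element record which of the concepts $A_j$, $B_j$ and $\{a_j\}$ it satisfies. Suppose that $I$ and $I'$ have good functions and $tp(I,x)=tp(I',x')$. Because of $U$, the same colours occur in $I$ and $I'$. Give each element of $I'$ the least value that $z_I$ takes on its colour. The typical instances of each $A_j$ then have the same colours in both interpretations, so this function is good for $I'$. Hence $z_{I'}(x')\le z_I(x)$, and equality follows by symmetry. We write $z(t)$ for this value.

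We now show by induction on $i$ that $t\in X_i$ implies $z(t)\le i$. Take $M=(I,k)$ and $x$ from Proposition 2. By induction, $z_I(y)<i$ for all $y<x$. Put $k'(u)=\min(z_I(u),i)$ if $k(u)=k(x)$, and $k'(u)=z_I(u)$ otherwise. It suffices to check that $k'$ is good.

- For an inclusion, let $u$ be $k'$-minimal in $A_j$. If $k'(u)=z_I(u)$, then $u$ is $z_I$-minimal in $A_j$, since $k'\le z_I$. Otherwise $k'(u)=i$ and $k(u)=k(x)$. Then no $y<x$ is in $A_j$, so $u$ is $k$-minimal in $A_j$. In both cases $u\in B_j^I$.
- For an assertion, let $v\in A_j^I$. If $k'(v)=z_I(v)$, then $k'(a_j^I)\le z_I(a_j^I)\le k'(v)$. Otherwise $k'(v)=i$ and $k(a_j^I)\le k(v)=k(x)$, which gives $k'(a_j^I)\le i$.

Together with Proposition 3, this proves the formula for $\mathit{rank}(C)$. It also shows that models with ranks at most $n$ suffice.

For the reduction, take new concept names $N_0,\dots,N_n$, where $N_l$ stands for "of rank at most $l$", and let $N_{-1}=\bot$. Add to $K$ the inclusions $N_l\sqsubseteq N_{l+1}$ for $l<n$, and $\top\sqsubseteq N_n$. Replace each $\mathbf T(A)$ by

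$$A\sqcap\bigsqcup_{l=0}^n\big(N_l\sqcap\neg\exists U.(A\sqcap N_{l-1})\big).$$

The models of the result correspond to the models of $K$ with ranks at most $n$. So $\mathit{rank}(C)\le i$ iff $C\sqcap N_i$ is satisfiable with respect to it. Satisfiability in SROIQ is N2ExpTime-complete [15, 17]. ∎

## B APPENDIX: Lower bounds

**Proposition 10.** *Deciding whether $\mathbf T(C)\sqsubseteq D\in\overline K$ is $\mathrm P^{\mathcal C}_\parallel$-hard under polynomial many-one reductions, where $\mathcal C$ is NExpTime for SHOIQ and N2ExpTime for SROIQ.*

*Proof.* We count positive oracle answers, following the census technique of [13]. Suppose that a $\mathrm P^{\mathcal C}_\parallel$ machine asks $m$ queries on a given input. For $0\le c\le m$, consider the statements:

- $\alpha_c$: at least $c$ of the queries belong to the oracle;
- $\beta_c$: there is a set of exactly $c$ queries, all belonging to the oracle, such that the machine rejects when just these are answered positively.

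Both can be verified in $\mathcal C$, by guessing the queries and their accepting computations. Classical satisfiability in $\mathcal L$ is $\mathcal C$-hard [22, 17]. So we can compute classical knowledge bases $O_c$ and $O'_c$, over pairwise disjoint signatures, that are satisfiable iff $\alpha_c$, respectively $\beta_c$, holds.

We relativize each of these knowledge bases $O$ to a new concept name $H$, as follows.

1. Turn the assertions into inclusions. Replace the reflexivity of a role $R$ by $R'\sqsubseteq R$ and $\top\sqsubseteq\exists R'.\mathit{Self}$, with $R'$ new. The remaining role axioms hold for empty roles and are unaffected by adding isolated elements.
2. Replace each concept inclusion $A\sqsubseteq B$ by $H\sqcap A\sqsubseteq B$, and restrict all quantification over $U$ to $H$.
3. Add $H\sqsubseteq\forall R.H$ for each role name of $O$ other than $U$, and for its inverse.
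4. Add $H\sqsubseteq\exists R_0.(\{o\}\sqcap H)$ for each nominal of $O$, with $R_0$ new.

If $H$ is nonempty in a model of the result, the restriction to $H$ is a model of $O$. Conversely, a model of $O$ extends by isolated elements to a model of the result on any larger domain, with $H$ denoting the old domain. The result is also satisfied by making $H$ and its roles empty.

Let $H_c$ and $H'_c$ be the names used for $O_c$ and $O'_c$. Let $K$ contain all the relativized knowledge bases, together with

$$P_{l+1}\sqsubseteq P_l,\qquad\mathbf T(P_l)\sqsubseteq\neg P_{l+1}\qquad(0\le l<m),$$

where $P_0=\top$ and the other $P_l$ are new names.

If $O$ is unsatisfiable, then $\mathit{rank}(P_l\sqcap H)=\infty$. If $O$ is satisfiable, we claim that $\mathit{rank}(P_l\sqcap H)=l$. The rank is at least $l$, because $\mathit{rank}$ accepts the displayed defeasible inclusions.

For the other inequality, take a model of $O$, put its elements in $H$ and in $P_0,\dots,P_l$ only, and give them rank $l$. For each $h<l$, add an isolated element of rank $h$ that lies in $P_0,\dots,P_h$ only. Leave the concept and role names of the other knowledge bases empty. This is a model of $K$, and Proposition 3 gives the claim.

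Finally, put

$$C'=\bigsqcup_c\,(P_{m-c}\sqcap H'_c),\qquad C=C'\sqcup\bigsqcup_c\,(P_{m-c}\sqcap H_c).$$

Let $c^*$ be the number of queries that belong to the oracle. Then $\alpha_c$ holds iff $c\le c^*$, and $\beta_c$ implies $c\le c^*$. Hence $\mathit{rank}(C)=m-c^*$. Moreover, $\mathit{rank}(C')=m-c^*$ iff $\beta_{c^*}$ holds, that is, iff the machine rejects. As $C\sqcap C'$ is equivalent to $C'$, the inclusion $\mathbf T(C)\sqsubseteq\neg C'$ belongs to $\overline K$ iff the machine accepts. ∎
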